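# Sharp worst-case convergence theory of the minimum residual preconditioned triangular splitting iteration method for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** For complex symmetric systems $(W+iT)x=b$ with $W$ positive definite and $T$ positive semidefinite, Huang, Xu and Cui (Calcolo, 2019) proposed the minimum residual preconditioned triangular splitting (MRPTS) method and gave a sufficient condition for its convergence. We obtain a condition that is necessary and sufficient for convergence on all systems with $\operatorname{cond}(W)\le\kappa$ and with the eigenvalues of $W^{-1}T$ in a given compact set. It is expressed through the hyperbolic circumradius of an explicit plane set. The condition number of $W$ may be replaced by that of any symmetrizer of $TW^{-1}$, which can be taken to be $1$ when $W$ and $T$ commute. On the same class we characterize the exact worst-case residual reduction per step and the exact admissible relative error of the inner solves. With both parameters equal to $1$ and no restriction on the spectrum, convergence is guaranteed if and only if $\kappa\le8$. For commuting matrices with unrestricted spectrum, we find all parameters that minimize the worst-case factor per step.

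**Keywords** Complex symmetric linear systems · Preconditioned triangular splitting · Minimum residual technique · Convergence region · Inexact variant

**Mathematics Subject Classification** 65F10 · 65F08 · 15A60

## 1 Introduction

We are concerned with the iterative solution of
$$(W+iT)x=b,\tag{1}$$
where $W\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD) and $T\in\mathbb R^{n\times n}$ is symmetric positive semidefinite. These assumptions hold throughout. Such systems come from structural dynamics, damped Helmholtz equations and implicit time stepping [3].

Many methods reduce (1) to a sequence of real SPD systems. Axelsson and Kucherov [1] worked with an equivalent real block system. Bai et al. [3, 4] derived modified versions of the Hermitian and skew-Hermitian splitting (HSS) method. Later schemes include the two-parameter two-step scale-splitting method [12], the transformed matrix iteration [2] and the dual-parameter double-step splitting method [9].

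Yang et al. [17] accelerated the HSS method by choosing step lengths that minimize the residual, and Yang [18] obtained unconditional convergence by using a weighted inner product. For minimum residual versions of other splittings of (1), see [15, 19]. Huang, Xu and Cui [8] applied the technique to their preconditioned triangular splitting (PTS). With $x=u+iv$, $b=p+iq$, $z=(u;v)$ and $\alpha,\beta>0$, system (1) is equivalent to $\bar{\mathcal A}z=\bar b$, where $\bar b=(\alpha p+q;\,q-\beta p)$. The coefficient matrix and its PTS preconditioner are
$$\bar{\mathcal A}=\begin{pmatrix}\alpha W+T&W-\alpha T\\T-\beta W&\beta T+W\end{pmatrix},\qquad 
\mathcal M=\begin{pmatrix}\alpha W+T&0\\T-\beta W&\beta T+W\end{pmatrix}.$$

**The MRPTS iteration method** [8] Put $\mathcal B=\bar{\mathcal A}\mathcal M^{-1}$ and choose $z^{(0)}$. While $r^{(k)}=\bar b-\bar{\mathcal A}z^{(k)}\ne0$, set
$$z^{(k+1)}=z^{(k)}+\omega_k\mathcal M^{-1}r^{(k)},\qquad 
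\omega_k=\frac{(r^{(k)},\mathcal Br^{(k)})}{\|\mathcal Br^{(k)}\|^2}.$$

Define
$$\lambda(\mu)=\frac{(\alpha+\beta)(1+\mu^2)}{(\alpha+\mu)(1+\beta\mu)},\qquad c(\mu)=\frac{\alpha\mu-1}{\beta\mu+1}.$$
The convergence theorem [8, Theorem 4.1] rests on the sufficient condition
$$\Phi:=\sqrt{\operatorname{cond}(W)}\ \max_{\mu\in\operatorname{sp}(W^{-1}T)}\sqrt{(1-\lambda(\mu))^2+c(\mu)^2}<1.\tag{2}$$
If $T$ is singular, (2) fails for all parameters, since $c(0)=-1$. For fixed parameters it also fails as $\operatorname{cond}(W)\to\infty$, unless the spectrum contracts to the point $1/\alpha$. Thus (2) does not explain the good behavior on fine meshes reported in [8].

General theory says that a one-step minimum residual iteration converges for all initial vectors exactly when the symmetric part of the matrix is definite; see [5, 10] for the associated bounds. Estimates in a weighted norm can be transferred to the Euclidean norm at the price of a condition number [6, 11]. To our knowledge, these results do not determine for which values of the data in (2) the MRPTS method is guaranteed to converge.

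We settle this question on a class $\mathcal C(E,\kappa)$, defined in Sect. 2. It contains all pairs $(W,T)$ with $\operatorname{sp}(W^{-1}T)\subset E$ that either commute or satisfy $\operatorname{cond}(W)\le\kappa$. Our results are as follows.

- MRPTS converges on the whole class, for all initial vectors, if and only if $\sqrt\kappa\,\varrho<1$. Here $\varrho$ is the value of an explicit minimax problem in two real variables (Theorem 3.1).
- We characterize the worst residual reduction on the class in one MRPTS step, and in $m$ steps of PTS-preconditioned GMRES (Theorem 4.1). The one-step factor has a closed form at the quasi-optimal parameters of [8] (Theorem 4.2).
- For $\alpha=\beta=1$ and unrestricted spectrum, the exact condition is $\kappa\le8$. No parameters allow $\kappa=12$ (Theorem 4.3).
- For commuting pairs with unrestricted spectrum, the optimal worst-case factor per step is $1/\sqrt2$. It is achieved exactly when $\alpha=\beta\in[\sqrt2-1,\sqrt2+1]$ (Theorem 4.4).

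Section 2 proves the norm criterion on which the analysis is based. Section 3 gives the convergence region, and Sect. 4 treats contraction factors and parameters. Section 5 concerns inexact solves. Examples and conclusions follow in Sects. 6 and 7.

We write $\|\cdot\|$ for the Euclidean vector and matrix norms, $\operatorname{cond}$ for the associated condition number, and $\operatorname{sp}$ for the spectrum. The open unit disc of $\mathbb R^2$ is $\mathbb D$, and $|x|$ is the length of $x\in\mathbb R^2$. Arithmetic is exact, and all residuals refer to $\bar{\mathcal A}z=\bar b$.

## 2 The problem class and a norm criterion

### 2.1 The preconditioned matrix

Let $K=TW^{-1}$. Block multiplication and the identity $1-\lambda(\mu)=c(\mu)(\beta-\mu)/(\alpha+\mu)$ give
$$\mathcal B=\begin{pmatrix}\lambda(K)&-c(K)\\0&I\end{pmatrix}.\tag{3}$$
We write $B(\mu)$ for the $2\times2$ matrix obtained from (3) by putting $K=\mu$.

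An SPD matrix $V$ is a *symmetrizer* if $KV$ is symmetric. In that case
$$K=V^{1/2}SV^{-1/2},\qquad S=V^{-1/2}(KV)V^{-1/2}=S^T.\tag{4}$$
Every SPD linear combination of $W$ and $T$ is a symmetrizer. The identity is one exactly when $W$ and $T$ commute.

**Definition 2.1** Let $E\subset[0,\infty)$ be nonempty and compact, and let $\kappa\ge1$. The class $\mathcal C(E,\kappa)$ consists of all pairs $(W,T)$, of any order, with $\operatorname{sp}(K)\subset E$ and with a symmetrizer $V$ satisfying $\operatorname{cond}(V)\le\kappa$.

**Remark 2.1** The pair $(V,KV)$ has the same $K$, and hence the same $\mathcal B$, as $(W,T)$. Every worst-case statement on $\mathcal C(E,\kappa)$ therefore holds unchanged on the subclass with $\operatorname{cond}(W)\le\kappa$, which is the setting of [8].

### 2.2 The hyperbolic circumradius

For $x,y\in\mathbb D$ put
$$\Delta(x,y)=\left(1-\frac{(1-|x|^2)(1-|y|^2)}{(1-x\cdot y)^2}\right)^{1/2}.$$
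This is the hyperbolic tangent of the distance in the Klein model of the hyperbolic plane, and $\Delta(x,0)=|x|$. For a nonempty compact set $\Gamma\subset\mathbb D$, define
$$\operatorname{rad}\Gamma=\min_{y\in\mathbb D}\max_{x\in\Gamma}\Delta(x,y)<1.$$
The minimum exists because the maximum tends to $1$ as $|y|\to1$. A minimizer is called a *center*. If $\Gamma\not\subset\mathbb D$, we set $\operatorname{rad}\Gamma=1$.

Let $[\xi,\eta]=\xi_0\eta_0-\xi_1\eta_1-\xi_2\eta_2$. If $\xi$ and $\eta$ are positive multiples of $(1,x)$ and $(1,y)$, then
$$1-\Delta(x,y)^2=\frac{[\xi,\xi]\,[\eta,\eta]}{[\xi,\eta]^2}.\tag{5}$$
By a Lorentz map we mean a linear map preserving this form and the cone $\xi_0>|(\xi_1,\xi_2)|$. By (5), it induces a bijection of $\mathbb D$ that preserves $\Delta$. Any point of $\mathbb D$ can be moved to the origin in this way.

The first lemma is the hyperbolic form of a classical property of smallest enclosing discs.

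**Lemma 2.1** *Let the origin be a center of a compact set $\Gamma\subset\mathbb D$, and let $R=\operatorname{rad}\Gamma>0$. Then the origin is a convex combination of at most three points of $\Gamma$ of length $R$.*

*Proof* By Carathéodory's theorem, it suffices to show that the origin lies in the convex hull of $\{x\in\Gamma:|x|=R\}$. Suppose it does not. Separation and compactness give a unit vector $y$ and a number $\eta>0$ such that every $x\in\Gamma$ satisfies $x\cdot y\ge\eta$ or $|x|\le R-\eta$.

For small $s>0$, points of the first kind satisfy
$$1-\Delta(x,sy)^2\ge(1-R^2)\frac{1-s^2}{(1-s\eta)^2}>1-R^2.$$
Points of the second kind satisfy $\Delta(x,sy)<R$ by uniform continuity. This contradicts the minimality of $R$. ∎

**Lemma 2.2** *Let $f=(f_1,f_2):E\to\mathbb R^2$ be continuous. Then*
$$\big\|\begin{pmatrix}f_1(K)&f_2(K)\end{pmatrix}\big\|<1\quad\text{for all }(W,T)\in\mathcal C(E,\kappa)\tag{6}$$
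*if and only if $\sqrt\kappa\operatorname{rad}f(E)<1$. If (6) fails, it fails for a pair with $n\le3$ and $\operatorname{cond}(W)\le\kappa$.*

*Proof* If $|f(\mu)|\ge1$ for some $\mu\in E$, then $\operatorname{rad}f(E)=1$, and the scalar pair $(1,\mu)$ violates (6). So assume $f(E)\subset\mathbb D$, and put $R=\operatorname{rad}f(E)$.

Choose a Lorentz map $\Lambda$ that moves a center of $f(E)$ to the origin, and set
$$(g_0,g_1,g_2)=\Lambda(1,f_1,f_2),\qquad h=(g_1,g_2)/g_0.$$
Then $g_0>0$ and $|h|\le R$ on $E$, and the origin is a center of $h(E)$.

The norm in (6) is less than $1$ exactly when the form
$$Q(x)=\|x\|^2-\|f_1(K)^Tx\|^2-\|f_2(K)^Tx\|^2$$
is positive definite. Apply $\Lambda$ coordinate by coordinate to the three vectors in this expression. By (4), with $\hat x=V^{1/2}x$,
$$Q(x)=\|V^{-1/2}g_0(S)\hat x\|^2-\sum_{j=1}^2\|V^{-1/2}g_j(S)\hat x\|^2.\tag{7}$$
Scale $V$ so that $I\preceq V^{-1}\preceq\kappa I$. Since $g_1^2+g_2^2\le R^2g_0^2$ on $E$,
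$$Q(x)\ge(1-\kappa R^2)\|g_0(S)\hat x\|^2.$$
This proves sufficiency.

Now let $\kappa R^2\ge1$. By Lemma 2.1 there are $\mu_1,\mu_2,\mu_3\in E$, not necessarily distinct, and weights $w_l\ge0$ with
$$\sum_lw_l=1,\qquad |h(\mu_l)|=R,\qquad \sum_lw_lh(\mu_l)=0.$$
Put $S=\operatorname{diag}(\mu_1,\mu_2,\mu_3)$ and $e=(\sqrt{w_1},\sqrt{w_2},\sqrt{w_3})^T$, and define
$$W=V=\big(\kappa I-(\kappa-1)ee^T\big)^{-1},\qquad T=W^{1/2}SW^{1/2},\qquad \hat x=g_0(S)^{-1}e.$$
This pair lies in $\mathcal C(E,\kappa)$ and has $\operatorname{cond}(W)=\kappa$.

We have $g_0(S)\hat x=e$. The vectors $g_j(S)\hat x=h_j(S)e$, $j=1,2$, are orthogonal to $e$, and their squared norms add up to $R^2$. The matrix $V^{-1}$ fixes $e$ and acts as $\kappa I$ on $e^\perp$. Hence (7) gives $Q(x)=1-\kappa R^2\le0$. ∎

**Remark 2.2** For $f_2=0$, a Cayley transform turns Lemma 2.2 into the positivity criterion for the Jordan product of two SPD matrices, which follows from Strang's bounds [14]. The second function is needed for the coupling block in (3).

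## 3 The convergence region of the MRPTS iteration method

We say that the method *converges on* a class if it converges for every pair in the class, every right-hand side and every initial vector. It *stagnates* for a pair if some $r^{(0)}\ne0$ gives $r^{(k)}=r^{(0)}$ for all $k$. Define
$$\Gamma=\left\{\frac{(1-\lambda(\mu),\ c(\mu))}{1+\lambda(\mu)}:\mu\in E\right\},\qquad \varrho=\varrho(\alpha,\beta,E)=\operatorname{rad}\Gamma.\tag{8}$$

**Theorem 3.1** *Let $\alpha,\beta>0$ and $\kappa\ge1$, and let $E\subset[0,\infty)$ be nonempty and compact. The following statements are equivalent.*

*(a) $\sqrt\kappa\,\varrho<1$.*

*(b) There is $\gamma<1$, depending only on $\alpha,\beta,E,\kappa$, such that every MRPTS step on $\mathcal C(E,\kappa)$ satisfies $\|r^{(k+1)}\|\le\gamma\|r^{(k)}\|$.*

*(c) The MRPTS method converges on $\mathcal C(E,\kappa)$.*

*If (a) fails, the method stagnates for a pair in the class with $n\le3$ and $\operatorname{cond}(W)\le\kappa$.*

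*Proof* Let $f=(1-\lambda,c)/(1+\lambda)$. It follows from (3) that
$$\mathcal Z:=(I-\mathcal B)(I+\mathcal B)^{-1}=\begin{pmatrix}f_1(K)&f_2(K)\\0&0\end{pmatrix}.$$

Assume (a). By continuity of $\Delta$, there is $\nu\in(0,1)$ with $\sqrt\kappa\operatorname{rad}(\Gamma/\nu)<1$. Lemma 2.2 gives $\|\mathcal Z\|<\nu$ on the whole class. Hence $\|r-\mathcal Br\|\le\nu\|r+\mathcal Br\|$ for every $r$. Squaring yields
$$(r,\mathcal Br)\ge\frac{1-\nu^2}{1+\nu^2}\cdot\frac{\|r\|^2+\|\mathcal Br\|^2}{2}\ge\frac{1-\nu^2}{1+\nu^2}\|r\|\,\|\mathcal Br\|.$$
One MRPTS step multiplies $\|r\|$ by the sine of the angle between $r$ and $\mathcal Br$. So (b) holds with $\gamma=2\nu/(1+\nu^2)$. Since $\bar{\mathcal A}$ is nonsingular, (b) implies (c).

If (a) fails, Lemma 2.2 supplies a pair with $n\le3$, $\operatorname{cond}(W)\le\kappa$ and $\|\mathcal Z\|\ge1$. Then $(r,\mathcal Br)\le0$ for some $r\ne0$. All eigenvalues of $\mathcal B$ are positive, so this form is positive at a real eigenvector. As $\mathbb R^{2n}\setminus\{0\}$ is connected, the form vanishes at some $r^{(0)}\ne0$. For that residual every $\omega_k$ is zero, and (c) fails. ∎

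**Remark 3.1** Theorem 3.1 contains (2). Take $E=\operatorname{sp}(K)$ and $\kappa=\operatorname{cond}(W)$, and write $\Phi=\sqrt\kappa\,\phi$. If $\Phi<1$, then $\phi<1$ and $1+\lambda\ge2-\phi$ on $E$. The trial center $y=0$ gives $\varrho\le\phi/(2-\phi)\le\phi$.

The choice $\alpha\beta=1$ was recommended in [8]. For it,
$$\lambda=1+t^2,\qquad c=\alpha t,\qquad t=t(\mu):=\frac{\alpha\mu-1}{\alpha+\mu}.\tag{9}$$

**Corollary 3.1** *Let $W$ and $T$ commute. The MRPTS method converges for all initial vectors if and only if $c(\mu)^2<4\lambda(\mu)$ for all $\mu\in\operatorname{sp}(K)$. In particular, it converges whenever $\alpha\beta=1$ and $\alpha\le2$.*

*Proof* The inequality says that $\Gamma\subset\mathbb D$ for $E=\operatorname{sp}(K)$. It is therefore sufficient, by Theorem 3.1 with $\kappa=1$.

Conversely, $\mathcal B$ is orthogonally similar to a direct sum of the blocks $B(\mu)$. The form $\lambda x_1^2-cx_1x_2+x_2^2$ of such a block has a nontrivial zero if $c^2\ge4\lambda$, and the method then stagnates. The last assertion follows from (9). ∎

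## 4 Worst-case contraction factors and the choice of parameters

### 4.1 Arbitrary parameters

Let $\Pi_m$ be the set of real polynomials $\psi$ of degree at most $m$ with $\psi(0)=1$. Define
$$\gamma_m=\sup_{(W,T)\in\mathcal C(E,\kappa)}\ \sup_{\|r\|=1}\ \min_{\psi\in\Pi_m}\|\psi(\mathcal B)r\|.\tag{10}$$
Thus $\gamma_1$ is the best constant in Theorem 3.1(b). In general, $\gamma_m$ is the worst relative residual after $m$ steps of GMRES with the right preconditioner $\mathcal M$.

For $\psi\in\Pi_m$, let $\tilde\psi$ be the polynomial $\tilde\psi(\lambda)=(\psi(1)-\psi(\lambda))/(\lambda-1)$. For $\gamma>|\psi(1)|$, put
$$\Gamma_{\psi,\gamma}=\left\{\left(\frac{\psi(\lambda(\mu))}{\gamma},\ \frac{c(\mu)\tilde\psi(\lambda(\mu))}{\sqrt{\gamma^2-\psi(1)^2}}\right):\mu\in E\right\}.$$

**Lemma 4.1** *The inequality $\|\psi(\mathcal B)\|<\gamma$ holds on all of $\mathcal C(E,\kappa)$ if and only if*
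$$|\psi(1)|<\gamma\quad\text{and}\quad\sqrt\kappa\operatorname{rad}\Gamma_{\psi,\gamma}<1.\tag{11}$$

*Proof* By (3),
$$\psi(\mathcal B)=\begin{pmatrix}F_1&F_2\\0&\psi(1)I\end{pmatrix},\qquad F_1=\psi(\lambda(K)),\quad F_2=c(K)\tilde\psi(\lambda(K)).$$
Take the Schur complement of the last block of $\gamma^2I-\psi(\mathcal B)\psi(\mathcal B)^T$. It shows that $\|\psi(\mathcal B)\|<\gamma$ is equivalent to
$$|\psi(1)|<\gamma,\qquad \frac{F_1F_1^T}{\gamma^2}+\frac{F_2F_2^T}{\gamma^2-\psi(1)^2}\prec I.\tag{12}$$
Now apply Lemma 2.2. ∎

For a single matrix, the best fixed polynomial can be worse than GMRES [7]. On our class the two agree. The proof convexifies by direct sums, a known device in the comparison of these two quantities; cf. [7].

**Theorem 4.1** *Let $\alpha,\beta,E,\kappa$ be as in Theorem 3.1, and let $m\ge1$. Then*
$$\gamma_m=\inf_{\psi\in\Pi_m}\ \sup_{\mathcal C(E,\kappa)}\|\psi(\mathcal B)\|=\inf\{\gamma:\text{(11) holds for some }\psi\in\Pi_m\}.\tag{13}$$
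*The suprema in (10) are attained. Replacing $\mathcal B$ by $\mathcal B^T$ in (10) gives the same value, which is also attained. In particular, restarted GMRES$(m)$ converges on $\mathcal C(E,\kappa)$ if and only if $\gamma_m<1$.*

*Proof* Let $\mathcal S$ be the set of all Gram matrices $G=((\mathcal B^jr,\mathcal B^kr))_{j,k=0}^m$ with $(W,T)\in\mathcal C(E,\kappa)$ and $\|r\|=1$.

*The set $\mathcal S$ is convex.* Symmetrizers can be scaled so that $I\preceq V\preceq\kappa I$, so the class is closed under direct sums. Given two Gram matrices $G,G'$ with vectors $r,r'$, the direct sum of $\sqrt s\,r$ and $\sqrt{1-s}\,r'$ produces $sG+(1-s)G'$.

*The set $\mathcal S$ is compact.* After an orthogonal change of basis, $S=\operatorname{diag}(\mu_1,\dots,\mu_n)$ in (4). Write
$$\mathcal B^jr=(V^{1/2}y_j;\,V^{1/2}y_j'),\qquad Y=(y_0,y_0',\dots,y_m,y_m').$$
Then $Y^TVY$ determines $G$. Row $l$ of $Y$ lists the vectors $B(\mu_l)^j\hat r_l$, $0\le j\le m$, where $\hat r_l\in\mathbb R^2$ consists of its first two entries.

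The matrix $Y^TY$ is a sum of one outer product per row. By Carathéodory's theorem for cones, it is a nonnegative combination of at most $N=(m+1)(2m+3)$ of them. Keep those rows and rescale their vectors $\hat r_l$. This gives a matrix $\tilde Y$ of the same form with $\tilde Y^T\tilde Y=Y^TY$.

Hence $Y=U\tilde Y$ for some $U$ with $U^TU=I$. The matrix $\tilde V=U^TVU$ satisfies $I\preceq\tilde V\preceq\kappa I$ and $\tilde Y^T\tilde V\tilde Y=Y^TVY$. So every $G\in\mathcal S$ is realized in order at most $N$. For each such order, the normalized triples $(S,V,r)$ form a compact set on which $G$ is continuous. This proves compactness.

Identify $\psi$ with its coefficient vector, so that $\|\psi(\mathcal B)r\|^2=\psi^TG\psi$. This continuous function is convex in $\psi\in\Pi_m$ and linear in $G$ on the compact convex set $\mathcal S$. The minimax theorem [13] gives
$$\inf_{\psi}\max_{G\in\mathcal S}\psi^TG\psi=\max_{G\in\mathcal S}\inf_\psi\psi^TG\psi=\gamma_m^2.$$
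The maximum on the right is attained by upper semicontinuity. This proves the first equality in (13), and Lemma 4.1 gives the second.

For $\mathcal B^T$, repeat the argument with $V^{-1}$ and $B(\mu)^T$, and use $\|\psi(\mathcal B^T)\|=\|\psi(\mathcal B)\|$. Finally, if $\gamma_m<1$, every cycle contracts the residual. If $\gamma_m=1$, attainment gives a residual that no cycle changes. ∎

**Remark 4.1** The spectral analysis in [8, Sect. 3] concerns $\mathcal M^{-1}\bar{\mathcal A}$. After transposition and an exchange of blocks, this matrix has the form (3) with $c(\mu)$ replaced by $(\alpha\mu-1)/(\alpha+\mu)$. With that replacement, Theorem 4.1 also covers left preconditioning, the residual being the preconditioned one.

### 4.2 Closed forms for $\alpha\beta=1$

**Theorem 4.2** *Let $\alpha\beta=1$ and $0<\tau\le\alpha$, and suppose that $|t(\mu)|\le\tau$ on $E$. Put $\ell=1+\tau^2$ and $\sigma=\sqrt\kappa\,\alpha\tau$. If $\sigma^2<4\ell$, then*
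$$\gamma_1\le\frac{2\sigma\sqrt\ell+(\ell+1)\sqrt{\tau^4+\sigma^2}}{(\ell+1)^2+\sigma^2}<1.\tag{14}$$
*Suppose in addition that $t$ takes both values $\pm\tau$ on $E$. Then the first inequality in (14) is an equality when $\sigma^2<4\ell$. When $\sigma^2\ge4\ell$, the method stagnates for a pair in the class with $n=2$.*

*Proof* We compare $\mathcal B$ with $B_0=\begin{pmatrix}\ell&\sigma\\0&1\end{pmatrix}$.

*Step 1: the matrix $B_0$.* Identify $\mathbb R^2$ with $\mathbb C$. Then $B_0\zeta=a_0\zeta+a_1\bar\zeta$, where
$$2a_0=\ell+1-i\sigma,\qquad 2a_1=\tau^2+i\sigma,\qquad |a_0|^2-|a_1|^2=\ell.$$
The quotients $B_0\zeta/\zeta$ fill the circle with center $a_0$ and radius $|a_1|$. The largest angle between $\zeta$ and $B_0\zeta$ is therefore
$$\vartheta=|\arg a_0|+\arcsin(|a_1|/|a_0|).$$
By the addition formula, $\sin\vartheta$ is the fraction in (14). Moreover, $\vartheta<\pi/2$ exactly when $B_0+B_0^T\succ0$, that is, when $\sigma^2<4\ell$.

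In this case put $\omega=\cos\vartheta/\sqrt\ell$, and multiply the circle by $\omega$. It then touches the ray of argument $-\vartheta$ at distance $\cos\vartheta$ from the origin. The point of contact is the foot of the perpendicular from $1$ to that ray. The center lies on this perpendicular and has argument in $(-\vartheta,0)$, so it lies between the foot and $1$. The foot is thus the point of the circle farthest from $1$, and
$$\|I-\omega B_0\|=\sin\vartheta.$$

*Step 2: the upper bound.* Let $\gamma>\sin\vartheta$ and $\psi(\lambda)=1-\omega\lambda$. By (9), $\Gamma_{\psi,\gamma}$ consists of points $(X(s),\pm Y(s))$ with $0\le s\le\tau^2$, where
$$X(s)=\frac{1-\omega(1+s)}{\gamma},\qquad Y(s)^2=\frac{\omega^2\alpha^2s}{\gamma^2(1-X(0)^2)}.$$
Write $X_0=X(0)$, $X_1=X(\tau^2)$ and $Y_1=Y(\tau^2)$. Criterion (12), applied to $I-\omega B_0$, gives
$$|X_0|<1,\qquad X_1^2+\kappa Y_1^2<1.$$
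Since $X^2+Y^2$ is convex in $s$, all the points lie in $\mathbb D$.

Take the trial center $(X_1,0)$, and put $R^2=Y_1^2/(1-X_1^2)<1/\kappa$. The inequality $\Delta((X,\pm Y),(X_1,0))\le R$ is equivalent to
$$H(s):=(X-X_1)^2+(1-X_1^2)Y^2-R^2(1-XX_1)^2\le0.$$
The function $H$ is convex, because $X$ and $Y^2$ are affine in $s$ and $R^2X_1^2<1$. Also $H(\tau^2)=0$. From $(1-X_0X_1)^2\ge(1-X_0^2)(1-X_1^2)$ we obtain
$$H(0)\le(X_0-X_1)^2-(1-X_0^2)Y_1^2=\frac{\omega^2\tau^2(\tau^2-\alpha^2)}{\gamma^2}\le0.$$
Thus $\operatorname{rad}\Gamma_{\psi,\gamma}\le R$, and Lemma 4.1 gives $\gamma_1\le\gamma$. Letting $\gamma\downarrow\sin\vartheta$ proves (14).

*Step 3: sharpness.* Let $t(\mu_\pm)=\pm\tau$ with $\mu_\pm\in E$. Let $S$ be the symmetric matrix with eigenvalues $\mu_\pm$ and eigenvectors $(1,\pm1)^T$. Put $W=\operatorname{diag}(\kappa,1)$ and $T=W^{1/2}SW^{1/2}$. Then
$$t(K)=\tau\begin{pmatrix}0&\sqrt\kappa\\1/\sqrt\kappa&0\end{pmatrix},\qquad\lambda(K)=\ell I.$$
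The plane spanned by the orthonormal vectors $(1,0,0,0)^T$ and $(0,0,0,-1)^T$ is invariant under $\mathcal B$, which acts on it as $B_0$. If $\sigma^2<4\ell$, some residual in this plane is reduced by exactly $\sin\vartheta$. Otherwise some nonzero residual in it satisfies $(r,\mathcal Br)=0$. ∎

Let $E=[\mu_{\min},\mu_{\max}]$ with $\mu_{\min}<\mu_{\max}$. Write $\mu_{\min}=\tan(\theta-\delta)$ and $\mu_{\max}=\tan(\theta+\delta)$, with both angles in $[0,\pi/2)$. The quasi-optimal parameters of [8, Eq. (15)] are then $\alpha^*=\cot\theta$ and $\beta^*=\tan\theta$.

**Corollary 4.1** *For this interval $E$ and the parameters $\alpha^*,\beta^*$, the MRPTS method converges on $\mathcal C(E,\kappa)$ if and only if*
$$\kappa<\frac{4\tan^2\theta}{\sin^2\delta}.$$
*In that case $\gamma_1$ equals the fraction in (14) with $\tau=\tan\delta$. The condition holds for every such interval if $\kappa\le4$.*

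*Proof* Here $t(\mu)=\tan(\arctan\mu-\theta)$ has range $[-\tan\delta,\tan\delta]$. Since $\theta+\delta<\pi/2$, we have $\tan\delta<\alpha^*$, so Theorem 4.2 applies. Since $\theta\ge\delta$, the threshold is at least $4/\cos^2\delta>4$. ∎

### 4.3 Parameters that need no spectral information

Let $\mathcal C(\kappa)$ be the union of the classes $\mathcal C(E,\kappa)$ over all $E$. Let $\bar\gamma(\alpha,\beta,\kappa)$ be the supremum of $\gamma_1$ over all $E$.

**Theorem 4.3** *(a) With $\alpha=\beta=1$, the MRPTS method converges on $\mathcal C(\kappa)$ if and only if $\kappa\le8$. For $1\le\kappa<8$,*
$$\bar\gamma(1,1,\kappa)=\frac{\sqrt{8\kappa}+3\sqrt{1+\kappa}}{9+\kappa}<1.\tag{15}$$

*(b) For every $\alpha,\beta>0$, the method stagnates for some pair with $n\le3$ and $\operatorname{cond}(W)\le12$.*

*Proof* (a) Here $t=(\mu-1)/(\mu+1)$ ranges over $[-1,1)$. Theorem 4.2 with $\tau=1$ gives the upper bound in (15). Now apply its sharpness statement to
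$$E=\Big\{\frac{1-\tau}{1+\tau},\ \frac{1+\tau}{1-\tau}\Big\}$$
and let $\tau\uparrow1$. This gives equality in (15), and stagnation for every $\kappa>8$.

For $\kappa=8$ we use Theorem 3.1. The points of $\Gamma$ are $x=(-t^2,t)/(2+t^2)$. With $y=(-1/3,0)$,
$$\Delta(x,y)^2=\frac{1+t^4}{(3+t^2)^2}=\frac18-\frac{(1-t^2)(1+7t^2)}{8(3+t^2)^2}\le\frac18,$$
with equality only at $\mu=0$. If $\varrho^2=1/8$, then $y$ would be a center with a single farthest point. Lemma 2.1 excludes this, after $y$ is moved to the origin. Hence $8\varrho^2<1$ for every $E$.

(b) Put $s=\alpha/\beta$. The vector $(1+\lambda,1-\lambda,c)$ equals $\xi=(2+1/s,-1/s,-1)$ at $\mu=0$. It tends to $\eta=(2+s,-s,s)$ as $\mu\to\infty$. We have
$$[\xi,\xi]=3+4/s,\qquad[\eta,\eta]=4+4s-s^2,\qquad[\xi,\eta]=3s+4+2/s,$$
and therefore
$$s^2\big(121[\xi,\eta]^2-169[\xi,\xi][\eta,\eta]\big)=4\big((19s^2+9s-11)^2+38s^4+46s^3+s^2+6s\big)>0.$$
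The strict inequality persists when $\eta$ is replaced by the vector at a large finite $\mu$. Take $E=\{0,\mu\}$.

If $\Gamma\not\subset\mathbb D$, then $\varrho=1$. Otherwise, by (5), the hyperbolic distance $D$ between the two points of $\Gamma$ satisfies $\cosh D>13/11$. The triangle inequality gives
$$\varrho^2\ge\tanh^2\frac D2=\frac{\cosh D-1}{\cosh D+1}>\frac1{12}.$$
In both cases Theorem 3.1 gives stagnation with $\kappa=12$. ∎

The optimal parameters of the MRPTS method were left open in [8]. We determine them, in the sense of the worst-case factor per step, for the class $\mathcal C(1)$ of all commuting pairs.

**Theorem 4.4** *For all $\alpha,\beta>0$ we have $\bar\gamma(\alpha,\beta,1)\ge1/\sqrt2$. Equality holds if and only if*
$$\alpha=\beta\in[\sqrt2-1,\ \sqrt2+1].$$
*These parameters also minimize $\gamma_1$ on every class $\mathcal C(E,1)$ with $0\in E$.*

*Proof* For the scalar pair $W=1$, $T=0$,
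$$\mathcal B=B(0)=\begin{pmatrix}\ell_0&1\\0&1\end{pmatrix},\qquad\ell_0=1+\beta/\alpha.$$
Take $r=(s,1)^T$ with $|s|$ small. The tangent of the angle between $r$ and $\mathcal Br$ is
$$\frac{1+(\ell_0-1)s}{1+s+\ell_0s^2}=1+(\ell_0-2)s+O(s^2).$$
So $\gamma_1\ge1/\sqrt2$ whenever $0\in E$, with strict inequality unless $\alpha=\beta$.

Let $\alpha=\beta$. By the non-strict form of (12), $\|I-\frac12B(\mu)\|\le1/\sqrt2$ is equivalent to $(2-\lambda)^2\le2(1-c^2)$. Here
$$2-\lambda=\frac{2(1+\alpha^2)\mu}{(\alpha+\mu)(1+\alpha\mu)},\qquad1-c^2=\frac{4\alpha\mu}{(1+\alpha\mu)^2},$$
so the condition becomes
$$(1+\alpha^2)^2\mu\le2\alpha(\alpha+\mu)^2.\tag{16}$$
We have $(\alpha+\mu)^2\ge4\alpha\mu$, with equality at $\mu=\alpha$. Hence (16) holds for all $\mu\ge0$ exactly when $(1+\alpha^2)^2\le8\alpha^2$, which is the stated interval. For a commuting pair, $\mathcal B$ is an orthogonal sum of blocks $B(\mu)$. Thus $\bar\gamma\le1/\sqrt2$ on this interval.

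Outside the interval take $E=\{0,\alpha\}$. By Theorem 4.1,
$$\gamma_1=\min_\omega\max\{\|I-\omega B(0)\|,\ \|I-\omega B(\alpha)\|\}.$$
The second column of $I-\omega B(0)$ has squared norm $\omega^2+(1-\omega)^2$. So the first norm exceeds $1/\sqrt2$ unless $\omega=1/2$. At $\omega=1/2$ the second norm exceeds $1/\sqrt2$, because (16) fails at $\mu=\alpha$. ∎

## 5 The inexact MRPTS iteration method

Suppose that the correction $w^{(k)}$ only satisfies
$$\mathcal Mw^{(k)}=r^{(k)}+e^{(k)},\qquad\|e^{(k)}\|\le\varepsilon\|r^{(k)}\|,\tag{17}$$
with $0\le\varepsilon<1$. The next iterate is $z^{(k)}+\omega_kw^{(k)}$, where $\omega_k$ minimizes $\|r^{(k)}-\omega\bar{\mathcal A}w^{(k)}\|$. This is the error model in the proof of [8, Theorem 5.1], whose explicit sufficient condition is $\Phi(1+\varepsilon)+\varepsilon<1$.

**Theorem 5.1** *Let $\alpha,\beta,E,\kappa$ be as in Theorem 3.1. The inexact method converges on $\mathcal C(E,\kappa)$ for all errors satisfying (17) if and only if*
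$$\gamma_1^2+\varepsilon^2<1.\tag{18}$$
*In that case $\|r^{(k+1)}\|\le\sqrt{1-\chi^2}\,\|r^{(k)}\|$, where*
$$\chi=\frac{(1-\gamma_1)\big(\sqrt{1-\gamma_1^2}-\varepsilon\big)}{(1+\gamma_1)(1+\varepsilon)}>0.$$

*Proof* Assume (18). The function $\omega\mapsto\sup_{\mathcal C(E,\kappa)}\|I-\omega\mathcal B\|$ is finite, convex and at least $|1-\omega|$. By (13), it attains the value $\gamma_1<1$ at some $\omega>0$.

Squaring $\|r-\omega\mathcal B^Tr\|\le\gamma_1\|r\|$ and using the arithmetic–geometric mean inequality gives
$$(r,\mathcal B^Tr)\ge\sqrt{1-\gamma_1^2}\,\|r\|\,\|\mathcal B^Tr\|.$$
Since $\bar{\mathcal A}w=\mathcal B(r+e)$, it follows that
$$(r,\bar{\mathcal A}w)=(\mathcal B^Tr,r+e)\ge\big(\sqrt{1-\gamma_1^2}-\varepsilon\big)\|r\|\,\|\mathcal B^Tr\|.$$
Moreover,
$$\omega\|\mathcal B^Tr\|\ge(1-\gamma_1)\|r\|,\qquad\omega\|\bar{\mathcal A}w\|\le(1+\gamma_1)(1+\varepsilon)\|r\|.$$
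The cosine of the angle between $r$ and $\bar{\mathcal A}w$ is therefore at least $\chi$. This proves the estimate.

Now let $\gamma_1^2+\varepsilon^2\ge1$. The transposed form of Theorem 4.1 gives a pair and a vector $r\ne0$ with
$$|(r,\mathcal B^Tr)|=\sqrt{1-\gamma_1^2}\,\|r\|\,\|\mathcal B^Tr\|\le\varepsilon\|r\|\,\|\mathcal B^Tr\|.$$
The error
$$e=-\frac{(r,\mathcal B^Tr)}{\|\mathcal B^Tr\|^2}\,\mathcal B^Tr$$
satisfies (17) and gives $(r,\bar{\mathcal A}w)=0$. If it occurs at every step, the iteration stagnates. ∎

**Remark 5.1** For $E=\operatorname{sp}(K)$ and $\kappa=\operatorname{cond}(W)$, the choice $\psi(\lambda)=1-\lambda$ in (13) gives $\gamma_1\le\Phi$. So the explicit condition of [8] implies (18). For commuting pairs and the parameters of Theorem 4.4, every $\varepsilon<1/\sqrt2$ is admissible.

## 6 Examples

The following examples are analytical.

**Example 6.1** In Examples 6.1, 6.2 and 6.4 of [8], both $W$ and $T$ are linear combinations of the identity and one discrete Laplacian. For fixed parameters, $\Phi\to\infty$ as the mesh is refined. These pairs commute, however. With $\alpha=\beta=1$, Theorem 4.4 gives
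$$\|r^{(k)}\|\le2^{-k/2}\|r^{(0)}\|$$
on every mesh. Corollary 3.1 also covers all the parameters $\alpha_{pre},\beta_{pre}$ used there for these three problems.

**Example 6.2** Consider continuous piecewise linear elements on an arbitrary simplicial mesh in $\mathbb R^d$, $d\le3$. Let $W$ and $T$ be linear combinations of the mass matrix $M$ and one symmetric stiffness matrix. Then $M^{-1/2}WM^{-1/2}$ and $M^{-1/2}TM^{-1/2}$ commute, so $M$ is a symmetrizer.

Each element mass matrix is a positive multiple of $I+\mathbf 1\mathbf 1^T$. With $D=\operatorname{diag}(M)$, summation gives Wathen's bounds [16]
$$\tfrac12D\preceq M\preceq\tfrac{d+2}2D.$$
After the symmetric scaling of (1) by $D^{-1/2}$, the pair lies in $\mathcal C(d+2)$, and $d+2<8$. By (15), MRPTS with $\alpha=\beta=1$ converges on the scaled system. Its factor per step is at most $0.952$ for $d=2$ and $0.977$ for $d=3$, independently of the mesh.

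**Example 6.3** Let $\alpha=\beta=1$ and
$$W=\begin{pmatrix}700&0\\0&63\end{pmatrix},\qquad T=\begin{pmatrix}2500&720\\720&225\end{pmatrix},$$
so that $\operatorname{cond}(W)=100/9$. Then
$$c(K)=\begin{pmatrix}0&5/2\\9/40&0\end{pmatrix},\qquad\lambda(K)=\tfrac{25}{16}I.$$
For $r=(4,0,0,5)^T$ we get $\mathcal Br=(-25/4,0,0,5)^T$, which is orthogonal to $r$. Thus MRPTS stagnates, although the stationary PTS iteration ($\omega_k\equiv1$) converges with spectral radius $9/16$.

**Remark 6.1** This failure can be avoided by changing the inner product, as in [18]. Congruence with $(W+T)^{-1/2}$ turns any pair into a commuting one. Hence, with $\alpha=\beta=1$, minimization in the norm induced by $\operatorname{diag}(W+T,W+T)^{-1}$ contracts that norm by a factor of at most $1/\sqrt2$ per step for every pair.

## 7 Concluding remarks

The sufficient condition of Huang, Xu and Cui for the MRPTS method has been replaced by the criterion $\sqrt\kappa\,\varrho<1$. This criterion cannot be weakened in terms of the same data. The use of general symmetrizers gives mesh-independent convergence for commuting pairs and for the scaled finite element systems of Example 6.2. The same norm criterion yields the exact worst-case factors and the exact inner tolerance on $\mathcal C(E,\kappa)$.

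These results are sharp over classes of problems, and the factors refer to one step or one cycle. A particular system outside the region may still converge, and the asymptotic rate may be better than $\gamma_1$. The exact asymptotic rate, and closed forms for the optimal parameters with general $E$ and $\kappa$, are not determined here.
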